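\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Opaque Announcements in Rich Environments:\\ A Sharp Root Bound for Strategy-Proofness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grigoryan and M\"oller showed that, in a rich finite environment, every opaque announcement is compatible with at least one manipulable mechanism. We prove that the number of compatible mechanisms that are strategy-proof is at most the \textit{square root} of the number of all compatible mechanisms. More generally, it is at most the $d$-th root, where $d$ is the degree of richness, and at most the $d^n$-th root if all $n$ individuals rank outcomes strictly. Both bounds are attained. For voting over $N$ outcomes with unrestricted strict preferences, the optimal exponent is $(2/N!)^n$ whenever $2^n\ge N+2\lceil\log_2 n\rceil$. We also give a sharp lower bound on how often the worst compatible mechanism can be manipulated. Finally, we drop richness. On a product domain with at least two rankings per individual, all strict, an announcement that guarantees strategy-proofness is opaque at a share $O(n^{-1/2})$ of the problems for fixed $N$, and this rate is optimal.
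\end{abstract}

\section{Introduction}

Participants in a centralized market seldom see the complete rule that determines their assignments. A school district may publish its priorities and withhold its capacities. It may also publish its reserves and omit the order in which they are filled, although this order affects who is admitted \citep{dkps}. Participants are nevertheless often advised that honesty is their best strategy.

\citet{gm} propose a model in which such advice can be evaluated. The clearinghouse announces a set of outcomes for each profile of reports (a \textit{problem}). Any mechanism that selects from these sets is \textit{possible}, and the announcement is \textit{opaque} if more than one mechanism is possible. Their main theorem says that, under a richness condition on preferences, every opaque announcement has a possible mechanism that is not strategy-proof.

The theorem supplies one manipulable mechanism, with one profitable misreport. This leaves open whether the failure matters. For all the theorem says, nearly every possible mechanism could be strategy-proof, and the others could be manipulable at only a few problems. We rule out both scenarios and determine the best general bounds.

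An example indicates what to expect. Ann strictly ranks three options $x,y,z$. She is told that she will receive her favorite available option, that $y$ and $z$ are available, and that $x$ may or may not be. Four of her six reports lead to a known outcome. For the remaining two:
\begin{enumerate}
\item if she reports $xyz$, the outcome is $x$ or $y$,
\item if she reports $xzy$, the outcome is $x$ or $z$.
\end{enumerate}
There are four possible mechanisms. If $x$ is granted at just one of the two reports, Ann wants to make that report whenever $x$ is her favorite. So two of the four mechanisms are strategy-proof. With ten options, nine of which are surely available, the count is two out of $2^{9!}$.

Our main result (Theorem \ref{thm:main}) shows that no announcement does better than the square root seen in this example. Write $\Phi(\Pi)$ for the set of possible mechanisms under an announcement $\Pi$, and $S(\Pi)$ for the strategy-proof ones among them. Under exactly the assumptions of \citet{gm},
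\[
|S(\Pi)|\le\sqrt{|\Phi(\Pi)|}.
\]
Their theorem is the consequence that $S(\Pi)=\Phi(\Pi)$ forces $|\Phi(\Pi)|=1$. The bound improves with the \textit{degree of richness} $d$, an integer which is at least two precisely when their condition holds. The exponent is $1/d$ in general, and $1/d^n$ when all $n$ individuals rank outcomes strictly. Neither can be lowered. In fact, $1/d$ is optimal in \textit{every} assignment environment, where individuals strictly rank their own assignments and may be left unassigned. In school choice with $s$ schools and unrestricted strict rankings, for instance, the optimal exponent is $1/s!$.

Three further results follow. Theorem \ref{thm:voting} concerns voting over $N$ outcomes with unrestricted strict preferences. It gives the optimal exponent exactly when $2^n\ge N+2\lceil\log_2 n\rceil$, and close bounds otherwise. Theorem \ref{thm:manip} shows that, if $K$ problems are left open, some possible mechanism offers at least $(1-1/d)K$ opportunities to manipulate, and that this is sharp. Theorem \ref{thm:large} removes richness, for product domains with at least two rankings per individual, all strict. Opacity can then coexist with a guarantee of strategy-proofness, but only at a share of at most $(N-1)\sqrt{2\ln N/n}$ of the problems.

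Section \ref{sec:framework} sets up the model, Section \ref{sec:main} proves the root bound, and Section \ref{sec:other} contains the three further results. We discuss earlier work in Section \ref{sec:lit} and open questions in Section \ref{sec:conclusion}.

\section{Framework}\label{sec:framework}

We use the model of \citet{gm}, except that richness is measured rather than assumed. The individuals are $I=\{1,\dots,n\}$, and the outcomes form a finite set $X$ with $|X|=N\ge3$. A ranking $R_i$ is a complete and transitive relation on $X$, with strict part $P_i$. An \textbf{environment} $(I,X,\cR)$ specifies a nonempty set $\cR$ of profiles $R=(R_i)_{i\in I}$, called problems. We require that at every problem, and for any two distinct outcomes, some individual is not indifferent between them. The set $\cR$ need not be a product. The environment is \textbf{strict} if no individual is ever indifferent between distinct outcomes. The \textbf{$i$-line} through $R$ is the set of problems $R'\in\cR$ with $R'_{-i}=R_{-i}$.

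A mechanism is a function $\varphi:\cR\to X$. Individual $i$ \textbf{can manipulate} $\varphi$ at $R$ if $\varphi(R')\,P_i\,\varphi(R)$ for some $R'$ on the $i$-line through $R$. If this never happens, $\varphi$ is \textbf{strategy-proof}.

An \textbf{announcement} $\Pi$ assigns a nonempty set $\Pi(R)\subseteq X$ to each problem. The \textbf{possible mechanisms} are
\[
\Phi(\Pi)=\{\varphi:\varphi(R)\in\Pi(R)\text{ for all }R\in\cR\},\qquad\text{so that}\qquad|\Phi(\Pi)|=\prod_{R\in\cR}|\Pi(R)|.
\]
Let $S(\Pi)$ consist of the strategy-proof members of $\Phi(\Pi)$. The announcement \textbf{guarantees} strategy-proofness if $S(\Pi)=\Phi(\Pi)$. It is \textbf{opaque at $R$} if $|\Pi(R)|\ge2$. We write $K(\Pi)$ for the number of such problems, and call $\Pi$ \textbf{opaque} if $K(\Pi)\ge1$.

Take a problem $R$, an individual $i$, and an outcome $x$ with $x\,P_i\,y$ for some $y$. Define
\[
W(R,i,x)=\{R'\in\cR: R'_{-i}=R_{-i},\text{ and }x\,P_i\,z\implies x\,P_i'\,z\text{ for all }z\in X\}.
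\]
This set contains $R$. The \textbf{degree of richness} $d\ge1$ is the minimum of $|W(R,i,x)|$ over all such triples. The richness condition of \citet{gm} says that each of these sets has a second element. Accordingly, the environment is \textbf{rich} if $d\ge2$.

One class of environments will show that our bounds are tight. In an \textbf{assignment environment}, each individual $i$ has a finite set $A_i$ of at least two assignments, one of which is the null assignment $\emptyset$. The set $X\subseteq\prod_iA_i$ is arbitrary, except that it contains every allocation in which at most one individual has a non-null assignment. Each $i$ has a nonempty set $D_i$ of strict rankings of $A_i$ and compares outcomes by her own assignment, and $\cR=\prod_iD_i$. School choice with $s$ schools of positive capacity is an example. If all strict rankings of the schools and $\emptyset$ are allowed, then $d=s!$, which is the number of rankings with a given top.

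\section{Main Result}\label{sec:main}

The following theorem bounds the number of strategy-proof mechanisms that an announcement can leave possible.

\begin{theorem}\label{thm:main}
Let $\Pi$ be an announcement in an environment with $n$ individuals and degree of richness $d$.
\begin{enumerate}
\item[(i)] We have $|S(\Pi)|\le|\Phi(\Pi)|^{1/d}$.
\item[(ii)] If the environment is strict, then $|S(\Pi)|\le|\Phi(\Pi)|^{1/d^n}$.
\end{enumerate}
Both bounds are sharp. Every assignment environment has an opaque announcement with equality in (i). For every $n$ and $d$, some strict environment has an opaque announcement with equality in (ii).
\end{theorem}

The idea is that a family of strategy-proof mechanisms can always be divided in two so that each of $d$ different problems reveals the part to which a mechanism belongs. Lemma \ref{lem:split} finds the division, and Lemma \ref{lem:holder} turns it into an inequality. For a set $F$ of mechanisms, write $F(R)=\{\varphi(R):\varphi\in F\}$.

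\begin{lemma}\label{lem:split}
Let $F$ be a set of strategy-proof mechanisms. Suppose that, at the problem $R^0$, individual $i$ strictly prefers some element of $F(R^0)$ to another. Then $F$ can be partitioned into nonempty sets $E$ and $E'$ such that $E(R')\cap E'(R')=\emptyset$ for at least $d$ problems $R'$ on the $i$-line through $R^0$.
\end{lemma}

\begin{proof}
For each $R$ on the line, consider the nonempty set
\[
E_R=\{\varphi\in F:\varphi(R)\,R_i\,\psi(R)\text{ for all }\psi\in F\}.
\]
Choose $R$ on the line to minimize $|E_R|$, and put $E=E_R$ and $E'=F\setminus E$. Since $E_{R^0}\ne F$, the set $E'$ is nonempty. Fix $\varphi\in E$ and let $x=\varphi(R)$. As $x$ is strictly better under $R_i$ than the outcomes in $E'(R)$, the set $W(R,i,x)$ is defined, and it has at least $d$ elements.

Take $R'\in W(R,i,x)$ and $\psi\in E_{R'}$. The definition of $E_{R'}$ and the strategy-proofness of $\varphi$ give
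\[
\psi(R')\;R_i'\;\varphi(R')\;R_i'\;\varphi(R)=x.
\]
Since $R'\in W(R,i,x)$, it follows that $\psi(R')\,R_i\,x$. The strategy-proofness of $\psi$ gives $\psi(R)\,R_i\,\psi(R')$. Hence $\psi(R)\,R_i\,x$, which means that $\psi\in E$.

We have shown $E_{R'}\subseteq E$, and minimality yields $E_{R'}=E$. Every outcome in $E(R')$ is therefore strictly better under $R_i'$ than every outcome in $E'(R')$. In particular, the two sets are disjoint.
\end{proof}

In the next lemma, $F_t$ is the set of $t$-th coordinates of the elements of $F$, and the weight of a set is the sum of the weights of its elements.

\begin{lemma}\label{lem:holder}
Let $C\subseteq\prod_{t\in T}Y_t$ be nonempty, with $T$ and all $Y_t$ finite. Suppose that every $F\subseteq C$ with $|F|\ge2$ can be partitioned into nonempty sets $E,E'$ such that $E_t\cap E'_t=\emptyset$ for at least $d$ indices $t$. Then, for all weights $w_t:Y_t\to[0,\infty)$,
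\begin{equation}\label{eq:weighted}
\sum_{c\in C}\prod_{t\in T}w_t(c_t)^{1/d}\le\prod_{t\in T}w_t(C_t)^{1/d}.
\end{equation}
In particular, $|C|^d\le\prod_{t\in T}|C_t|$.
\end{lemma}

\begin{proof}
We use induction on $|C|$. For a singleton the two sides are equal. Otherwise, partition $C$ into $E$ and $E'$ as in the hypothesis, and let $J$ consist of exactly $d$ indices with $E_t\cap E'_t=\emptyset$. Both parts inherit the hypothesis. By induction, and because $E_t,E'_t\subseteq C_t$, the left side of \eqref{eq:weighted} is at most
\[
\Big(\prod_{t\in J}w_t(E_t)^{1/d}+\prod_{t\in J}w_t(E'_t)^{1/d}\Big)\prod_{t\notin J}w_t(C_t)^{1/d}.
\]
By H\"older's inequality for $d$ factors, the term in parentheses is at most
\[
\prod_{t\in J}\big(w_t(E_t)+w_t(E'_t)\big)^{1/d}=\prod_{t\in J}w_t(C_t)^{1/d}.
\]
This proves \eqref{eq:weighted}. The last claim is the case $w_t\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
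For (i) and (ii) we may assume that $S(\Pi)$ is nonempty.

\textbf{Part (i).} View $C=S(\Pi)$ as a subset of $\prod_{R}\Pi(R)$. If $F\subseteq C$ has at least two elements, then $|F(R^0)|\ge2$ at some problem $R^0$, and some individual is not indifferent there between two elements of $F(R^0)$. Lemma \ref{lem:split} thus verifies the hypothesis of Lemma \ref{lem:holder}, and $|S(\Pi)|^d\le\prod_R|\Pi(R)|$.

\textbf{Part (ii).} For $0\le k\le n$, group the problems into \textit{$k$-blocks} according to the rankings of individuals $1,\dots,k$. The only $0$-block is $\cR$, and the $n$-blocks are singletons. Let $\sigma(B)$ be the number of distinct restrictions of members of $S(\Pi)$ to a block $B$. We claim that, for every $k$-block $B$ with $k<n$,
\begin{equation}\label{eq:block}
\sigma(B)^d\le\prod_{B'}\sigma(B'),
\end{equation}
where $B'$ runs over the $(k+1)$-blocks contained in $B$.

Let $C$ be the set of restrictions to $B$. Regard each of them as a tuple whose $B'$-th coordinate is its restriction to $B'$. Given two or more elements of $C$, choose one extension in $S(\Pi)$ for each. Two of these extensions differ at some $R^0\in B$. By strictness, Lemma \ref{lem:split} applies with $i=k+1$. The $d$ problems that it provides differ from $R^0$ at most in the ranking of individual $k+1$, so they lie in $d$ distinct $(k+1)$-blocks within $B$. The two parts of the partition share no restriction to any of these blocks. Lemma \ref{lem:holder} now gives \eqref{eq:block}.

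Applying \eqref{eq:block} for $k=0,\dots,n-1$, we obtain
\[
|S(\Pi)|^{d^n}\le\prod_R\sigma(\{R\})\le|\Phi(\Pi)|.
\]

\textbf{Sharpness of (i).} In an assignment environment, take a triple $(R,i,x)$ with $|W(R,i,x)|=d$. Let $a$ be the assignment of $i$ in $x$, and let $M\subseteq A_i$ be the nonempty set of assignments that $R_i$ ranks below $a$. Then exactly $d$ rankings in $D_i$ place $a$ above all of $M$. Call them \textit{special}.

Define $\Pi^*$ as follows. Every $j\ne i$ receives $\emptyset$. If $i$ reports a special ranking, she receives either $a$ or her reported favorite in $M$. Otherwise she receives her reported favorite in $M$, which is then also her favorite in $M\cup\{a\}$. With $L$ denoting the number of $i$-lines, $K(\Pi^*)=dL$ and $|\Phi(\Pi^*)|=2^{dL}$. On each $i$-line separately, we can offer $i$ her favorite from the menu $M$ or from the menu $M\cup\{a\}$. This produces $2^L$ strategy-proof possible mechanisms, so (i) holds with equality.

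\textbf{Sharpness of (ii).} Choose $N\ge3$ with $(N-1)!\ge2d$, and fix distinct outcomes $x,y$. Let $D$ consist of all strict rankings that place $y$ above $x$, together with exactly $d$ strict rankings that have $x$ on top. Put $\cR=D^n$. Every outcome is on top of at least $d$ rankings in $D$, and $x$ is on top of exactly $d$. So the degree of richness is $d$.

Announce $\{x,y\}$ at the $d^n$ problems where everyone prefers $x$ to $y$, and $\{y\}$ elsewhere. There are $2^{d^n}$ possible mechanisms. Two of them are strategy-proof: the one that always selects $y$, and the one that selects $x$ whenever it is announced. So (ii) holds with equality.
\end{proof}

For $d\ge2$, part (i) of the next corollary contains the theorem of \citet{gm}. Part (ii) shows that the conclusion does not depend on counting all mechanisms equally.

\begin{corollary}\label{cor}
Let $\Pi$ be an announcement in an environment with degree of richness $d$.
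\begin{enumerate}
\item[(i)] The share of possible mechanisms that are strategy-proof is at most $2^{-(1-1/d)K(\Pi)}$.
\item[(ii)] Suppose a mechanism is formed by drawing the outcome at each problem $R$ independently from a lottery $p_R$ on $\Pi(R)$. It is strategy-proof with probability at most $\prod_R(\max_xp_R(x))^{1-1/d}$.
\item[(iii)] An assignment environment has an opaque announcement that guarantees strategy-proofness if and only if it is not rich.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main}(i) and $|\Phi(\Pi)|\ge2^{K(\Pi)}$. For (ii), let $p(\varphi)=\prod_Rp_R(\varphi(R))$. Inequality \eqref{eq:weighted} with $w_R=p_R$ gives $\sum_{\varphi\in S(\Pi)}p(\varphi)^{1/d}\le1$, so $\sum_{\varphi\in S(\Pi)}p(\varphi)\le\max_\varphi p(\varphi)^{1-1/d}$. For (iii), use (i) when $d\ge2$, and the announcement $\Pi^*$ when $d=1$.
\end{proof}

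\section{Other Bounds}\label{sec:other}

We turn first to classical voting, where $\cR$ consists of all $(N!)^n$ profiles of strict rankings. Let $e(n,N)$ be the least number $e\ge0$ such that $|S(\Pi)|\le|\Phi(\Pi)|^e$ for every announcement $\Pi$ in this environment. Theorem \ref{thm:main}(ii) gives $e(n,N)\le((N-1)!)^{-n}$. The special structure of the domain allows us to say more.

\begin{theorem}\label{thm:voting}
For all $n\ge1$ and $N\ge3$,
\[
\frac{\max\{2^n,N\}}{(N!)^n}\le e(n,N)\le\frac{\max\{2^n,\,N+2\lceil\log_2n\rceil\}}{(N!)^n}.
\]
In particular, $e(n,N)=(2/N!)^n$ whenever $2^n\ge N+2\lceil\log_2n\rceil$.
\end{theorem}

\begin{proof}
Suppose two strategy-proof mechanisms differ at exactly $k\ge1$ problems. Announcing the outcomes of both gives $|S(\Pi)|\ge2$ and $|\Phi(\Pi)|=2^k$, so $e(n,N)\ge1/k$. The constant mechanism $y$ differs at $(N!)^n/2^n$ problems from the mechanism that replaces $y$ by $x$ when everyone prefers $x$ to $y$. Selecting individual 1's favorite in $X$ differs at $(N!)^n/N$ problems from selecting her favorite in $X\setminus\{x\}$. This proves the lower bound.

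For the upper bound, we use the theorem of \citet{gibbard} and \citet{satterthwaite}: on this domain, a strategy-proof mechanism whose range $M$ has at least three elements has a \textit{dictator}, an individual whose favorite in $M$ is always selected. If instead the range is contained in $\{x,y\}$, the outcome depends only on the \textit{pattern} of the problem, the vector in $\{0,1\}^n$ that records who prefers $x$ to $y$. Indeed, if an individual could change the outcome without changing her comparison of $x$ and $y$, she could manipulate at one of the two problems.

Put $m=\lceil\log_2n\rceil$ and $q=\max\{2^n,N+2m\}$. We construct a random procedure that identifies any strategy-proof mechanism from its values at a few problems, and that inspects each problem with probability at most $q/(N!)^n$.

\textbf{Step 1: the procedure.} Draw strict rankings $P_1^0,\dots,P_n^0$ and a vector $u\in\{0,1\}^n$ uniformly and independently. Let $P_j^1$ be the reverse of $P_j^0$. For $v\in\{0,1\}^n$, write $P(v)=(P_j^{u_j\oplus v_j})_{j\in I}$, where $\oplus$ is addition modulo two.

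Give the individuals distinct labels in $\{0,1\}^m$. Let $c^0=0\in\{0,1\}^n$, and for $1\le k\le m$ let $c^k\in\{0,1\}^n$ list the $k$-th digits of the labels. Inspect the mechanism $\varphi$ at $P(c^0),\dots,P(c^m)$. Form the string whose $k$-th digit is $1$ exactly when $\varphi(P(c^k))\ne\varphi(P(c^0))$. Let $i$ be the individual with this label, or individual 1 if there is none.

Next, divide $\{0,1\}^n$ into $2^{n-1}$ \textit{edges}, pairs of vectors that differ only in coordinate $i$. An edge is \textit{old} if it contains some $c^k$, and \textit{new} otherwise. There are between $1$ and $m+1$ old edges. To each edge $f$ attach a permutation $\tau_f$ of the positions $1,\dots,N$, by the following rule, which depends only on $i$. Old edges receive the identity. The new edges are taken in a fixed order, and each moves two as yet unused positions among $2,\dots,N-1$ to the top and the bottom. If just one unused position remains, it is moved to the top. If none remains, the identity is used. Let $Q_f$ be the ranking obtained by applying $\tau_f$ to $P_i^0$.

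For each edge $f$, inspect two problems. In both, the individuals $j\ne i$ report as in $P(v)$ for $v\in f$. Individual $i$ reports $Q_f$ in one and its reverse in the other. These $2^n$ \textit{edge problems} include $P(c^0),\dots,P(c^m)$. Finally, for each position among $2,\dots,N-1$ that is still unused, inspect one \textit{extra problem}. It is obtained from $(P_j^0)_{j\in I}$ by swapping that position with the top in the ranking of $i$. The number of extra problems is at most
\[
\max\{0,\;N-2-2(2^{n-1}-m-1)\}=q-2^n.
\]

\textbf{Step 2: for every draw, the answers identify a strategy-proof $\varphi$.} By construction, each outcome is on top of $i$'s ranking in some inspected problem. Also, for each pair of distinct outcomes, the edge problems exhibit each of the $2^n$ patterns exactly once.

If $\varphi$ has at least three outcomes in its range, reversing the dictator's ranking changes her favorite in the range. Hence the string formed in Step 1 is her label, $i$ is the dictator, and the set of observed outcomes is the range. If $\varphi$ has at most two outcomes in its range, we observe its value at every pattern, and again the set of observed outcomes is the range. The answers therefore reveal which case applies, and in each case they determine $\varphi$.

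\textbf{Step 3: no problem is inspected often.} Fix a strategy-proof $\varphi$ and a problem $R$. Let $T(\varphi)$ be the random set of inspected problems. We claim that
\begin{equation}\label{eq:reveal}
\Pr[R\in T(\varphi)]\le q/(N!)^n.
\end{equation}
If the range has at least three elements, then $i$ is not random. Given $u$, each of the at most $q$ inspected problems arises from $(P_j^0)_{j\in I}$ by fixed permutations of positions, so it is uniformly distributed. This gives \eqref{eq:reveal}.

Suppose that the range is contained in $\{x,y\}$, with $x\neq y$, and let $\pi$ be the pattern of $P(0)$. Because $u$ is uniform, $\pi$ is independent of $(P_j^0)_{j\in I}$. The pattern of $P(v)$ is $\pi\oplus v$, so $i$ is a function of $\pi$. Condition on $\pi$. Each extra problem is then uniformly distributed. Exactly one edge problem has the same pattern as $R$, and its edge $f$ is determined by $\pi$ and $R$. This problem equals $R$ exactly when $Q_f$ is $R_i$ or its reverse and, for each $j\ne i$, $P_j^0$ is $R_j$ or its reverse. That event has probability $(2/N!)^n$. Adding the at most $q-2^n$ extra problems proves \eqref{eq:reveal}.

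\textbf{Step 4: counting.} Fix the draw, and choose $\psi$ uniformly from $\Phi(\Pi)$. If $\psi$ agrees with $\varphi$ on $T(\varphi)$, the procedure receives the same answers from $\psi$ as from $\varphi$. By Step 2, this can happen for at most one $\varphi\in S(\Pi)$. Therefore
\[
\sum_{\varphi\in S(\Pi)}\;\prod_{R\in T(\varphi)}|\Pi(R)|^{-1}\le1.
\]
Now take expectations over the draw. By the convexity of the exponential function and \eqref{eq:reveal}, each summand has expectation at least
\[
\prod_{R\in\cR}|\Pi(R)|^{-\Pr[R\in T(\varphi)]}\ge|\Phi(\Pi)|^{-q/(N!)^n}.
\]
Hence $|S(\Pi)|\le|\Phi(\Pi)|^{q/(N!)^n}$, as required.
\end{proof}

So far we have counted mechanisms. One might still hope that all possible mechanisms are \textit{nearly} strategy-proof, even though few are exactly so. Let $\mu(\varphi)$ be the number of pairs $(R,i)$ such that $i$ can manipulate $\varphi$ at $R$. The next result shows that, in a rich environment, $\mu(\varphi)\le k$ for all possible mechanisms implies $K(\Pi)\le2k$.

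\begin{theorem}\label{thm:manip}
In an environment with degree of richness $d$, every announcement $\Pi$ satisfies
\[
\max_{\varphi\in\Phi(\Pi)}\mu(\varphi)\ge(1-1/d)\,K(\Pi).
\]
Every assignment environment has an opaque announcement for which equality holds.
\end{theorem}

\begin{proof}
We first treat a single $i$-line $\Lambda$, under an arbitrary announcement $\Pi$. Let $O$ be the set of $R\in\Lambda$ at which $i$ strictly prefers some element of $\Pi(R)$ to another. We claim that announced outcomes can be selected on $O$ so that, whichever announced outcomes are selected on $\Lambda\setminus O$, individual $i$ can manipulate at no fewer than $(1-1/d)|O|$ problems of $\Lambda$.

For $R\in O$, let $x_R$ be a best and $y_R$ a worst element of $\Pi(R)$ under $R_i$. Call $R\in O$ \textit{exposed} if there is $R'\in\Lambda\setminus O$ with $z\,P_i\,y_R$ for all $z\in\Pi(R')$. Choose an inclusion-minimal set $B\subseteq O$ such that, for every unexposed $R\in O$, some $b\in B$ satisfies $x_b\,P_i\,y_R$. Such a set exists because $O$ itself has this property. Select $x_b$ at each $b\in B$, and $y_R$ at each $R\in O\setminus B$. Then $i$ can manipulate at every problem of $O\setminus B$, exposed or not.

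By minimality, for each $b\in B$ there is an unexposed $R^b\in O$ such that
\begin{equation}\label{eq:critical}
x_b\;P_i^b\;y_{R^b}\qquad\text{and}\qquad y_{R^b}\;R_i^b\;x_c\quad\text{for all }c\in B\setminus\{b\}.
\end{equation}
Put $W_b=W(R^b,i,x_b)\subseteq\Lambda$. By \eqref{eq:critical}, at every problem in $W_b$ individual $i$ strictly prefers $x_b$ to each $x_c$ with $c\in B\setminus\{b\}$. The sets $W_b$ are thus pairwise disjoint.

Consider $R'\in W_b\setminus O$. Since $R^b$ is unexposed, some $z\in\Pi(R')$ satisfies $y_{R^b}\,R_i^b\,z$. Then $x_b\,P_i^b\,z$, and hence $x_b\,P_i'\,z$. At $R'$, individual $i$ is indifferent among the elements of $\Pi(R')$. She therefore strictly prefers $x_b$ to whichever is selected, and she obtains $x_b$ by reporting as in $b$.

Let $U=O\cup\bigcup_{b\in B}W_b$. We have shown that $i$ can manipulate everywhere on $U\setminus B$, and that $|U|\ge d|B|$. The claim follows from
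\[
|U\setminus B|\ge(1-1/d)|U|\ge(1-1/d)|O|.
\]

Now apply the claim to every $1$-line, and shrink the announcement to the selected outcome wherever one was selected. Do the same with the resulting announcement for every $2$-line, and so on up to individual $n$. Each problem at which $\Pi$ is opaque belongs to exactly one of the sets $O$ encountered, because some individual is not indifferent among its announced outcomes. The process thus ends with a single possible mechanism. The pairs $(R,i)$ obtained from different applications of the claim are distinct, and later selections do not destroy them. Summing gives the inequality.

For equality, take the announcement $\Pi^*$ from the proof of Theorem \ref{thm:main}. Only $i$ can ever manipulate. She can do so only when her ranking is special and she is denied $a$, while another special ranking on the same line is granted $a$. This happens at no more than $d-1$ problems on each of the $L$ lines, and $K(\Pi^*)=dL$.
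\end{proof}

Theorems \ref{thm:main} and \ref{thm:manip} impose no restriction when $d=1$, and this case includes familiar domains. For example, only one strict single-peaked ranking of a finite line has the leftmost outcome on top, so the single-peaked domain is not rich. Our last result needs no richness. It shows that, with strict preferences and many individuals, a guarantee of strategy-proofness still requires transparency at almost every problem.

\begin{theorem}\label{thm:large}
Let $\cR=\prod_{i\in I}D_i$, where each $D_i$ is a set of at least two strict rankings of $X$. If $\Pi$ guarantees strategy-proofness, then
\[
\frac{K(\Pi)}{|\cR|}\le(N-1)\sqrt{\frac{2\ln N}{n}}.
\]
Conversely, for all $n\ge1$ and $N\ge3$, there is such an environment with an announcement that guarantees strategy-proofness and satisfies
\[
\frac{K(\Pi)}{|\cR|}\ge\frac{3}{16}\min\Big\{1,\frac{N-1}{\sqrt n}\Big\}.
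\]
\end{theorem}

\begin{proof}
For each $i$, independently draw a uniform ordered pair $(P_i^{+},P_i^{-})$ of distinct rankings in $D_i$. Draw also a uniform sign vector $s\in\{-1,1\}^n$, and let $P^s$ be the problem at which $i$ reports $P_i^+$ if $s_i=1$ and $P_i^-$ otherwise. Then $P^s$ is uniform on $\cR$. It suffices to fix the pairs and bound $\varepsilon=\E[\chi(s)]$, where $\chi(s)$ is $1$ if $\Pi$ is opaque at $P^s$ and $0$ otherwise.

Let $u_i:X\to\mathbb{R}$ represent $P_i^+$ with the values $-\frac{N-1}2,-\frac{N-1}2+1,\dots,\frac{N-1}2$. Let $g_i(s)$ be the average of $u_i$ over $\Pi(P^s)$. Take $s,s'$ that differ only in that $s_i=1$ and $s_i'=-1$. Any element of $\Pi(P^s)$ and any element of $\Pi(P^{s'})$ are selected together by some possible mechanism. The guarantee therefore implies
\[
\min_{z\in\Pi(P^s)}u_i(z)\ge\max_{z\in\Pi(P^{s'})}u_i(z).
\]
The average of $u_i$ over two or more outcomes is at least $1/2$ away from both its minimum and its maximum over those outcomes. Hence $g_i(s)-g_i(s')\ge(\chi(s)+\chi(s'))/2$. Averaging over the other coordinates gives $\E[s_ig_i(s)]\ge\varepsilon/2$. We sum over $i$ and bound the average over $\Pi(P^s)$ by a maximum:
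\[
\frac{n\varepsilon}{2}\le\E\Big[\sum_is_ig_i(s)\Big]\le\E\Big[\max_{z\in X}\sum_is_iu_i(z)\Big]=:V.
\]
For $\lambda>0$, Jensen's inequality and $\cosh t\le\exp(t^2/2)$ yield
\[
\exp(\lambda V)\le\sum_{z\in X}\prod_i\cosh(\lambda u_i(z))\le N\exp\big(\lambda^2n(N-1)^2/8\big).
\]
Optimizing over $\lambda$ gives $V\le(N-1)\sqrt{n\ln N/2}$, which proves the upper bound.

For the converse, let $X=\{1,\dots,N\}$, and let each $D_i$ consist of the increasing and the decreasing ranking. Let $k(R)$ be the number of individuals who prefer larger outcomes. Write $\langle a\rangle$ for the element of $X$ nearest to an integer $a$. For an integer $t$, announce
\[
\Pi(R)=\{\langle k(R)-t\rangle,\ \langle k(R)-t+1\rangle\}.
\]
When $k(R)$ rises by one, each new announced outcome is at least as large as each old one. So $\Pi$ guarantees strategy-proofness. It is opaque exactly when $t+1\le k(R)\le t+N-1$.

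For uniform $R$, Chebyshev's inequality gives $|k(R)-n/2|<\sqrt n$ with probability at least $3/4$. This range contains at most $3\sqrt n$ integers, so it is covered by $\lceil3\sqrt n/(N-1)\rceil\le4\max\{1,\sqrt n/(N-1)\}$ windows of $N-1$ consecutive integers. Choosing $t$ to match the most likely window proves the lower bound.
\end{proof}

\section{Related Literature}\label{sec:lit}

The closest work is \citet{gm}, to whom the model, the richness condition, and the qualitative impossibility are due. They compare two mechanisms that differ at a single problem, and they pass to a second report that preserves the standing of the better outcome. Lemma \ref{lem:split} builds on that step. It applies the step to a whole family of mechanisms, and its minimal choice of $E$ accommodates weak preferences. To our knowledge, the bounds proved here have not appeared before. The menus in our examples are the option sets of \citet{bp}.

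A different approach to transparency assumes that a complete mechanism is announced, and asks whether the designer can depart from it unnoticed \citep{al,moller}. In the present model every possible mechanism honors the announcement, and the question is how many of them have good incentives.

An announcement is formally a social choice correspondence, and the manipulation of correspondences has been studied since the 1970s. In the notion of \citet{kelly}, a misreport is profitable only if each outcome it may produce is at least as good as each truthful outcome. This is far less demanding than a guarantee of strategy-proofness. Under weak preferences and additional axioms, it can even force large choice sets \citep{bbl}. Quantitative versions of the Gibbard--Satterthwaite theorem \citep{fkkn,ikm} bound the frequency of manipulation for a single voting rule that is far from dictatorial. Theorem \ref{thm:manip} is similar in spirit, but its parameter is the amount of opacity, and it applies to restricted domains.

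Several of our tools have well-known antecedents. Lemma \ref{lem:holder} is a projection inequality in the style of \citet{lw} and \citet{finner}. In the proof of Theorem \ref{thm:voting}, Step 4 is a Kraft-type inequality. The device of a random algorithm that reads each input with small probability is familiar from the work on revealment by \citet{ss}. Theorem \ref{thm:large} adapts the principle that few members of a large population can be pivotal \citep{mp,as}. What connects that principle to opacity is that, under a guarantee of strategy-proofness and strict preferences, every individual is pivotal for some possible mechanism at every opaque problem.

\section{Conclusion}\label{sec:conclusion}

In a rich environment, the strategy-proof mechanisms number at most the square root of all mechanisms that an announcement leaves possible. Moreover, the worst possible mechanism offers at least one opportunity to manipulate for every two opaque problems. Both statements have sharp forms for each degree of richness. Two gaps remain. In Theorem \ref{thm:voting}, the numerators of the two bounds can differ by up to $2\lceil\log_2n\rceil$ when $2^n<N+2\lceil\log_2n\rceil$. In Theorem \ref{thm:large}, the dependence on $n$ is optimal, but the bounds differ by a factor of order $\sqrt{\ln N}$. It would also be useful to know the optimal exponent when announcements are required to list only efficient or only stable outcomes.

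\end{document}
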